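\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pk}[1]{\mathbb P\{#1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Optimal convergence rates for elliptical joint tails]{Optimal Convergence Rates for Joint Tails of Heavy-Tail Risks with Type I Elliptical Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider risks with continuous, tail equivalent, regularly varying margins and a non-singular elliptical copula. The radius lies in the Gumbel domain, with a scaling function that is regularly varying of index greater than $-1$. The joint tail at level $t$ is then asymptotic to a product of powers, and we determine how accurate this approximation can be. Apart from one case, in which the dominant coordinates are uncorrelated, its relative error is at least of order $(\log t)^{-m}$ for all such radii and margins and every normalization. The exponent $m\in\{1/2,1,2,3\}$ depends only on the correlation matrix of the risks involved, and each bound is attained. The rates $m=2,3$ need equicorrelated dominant coordinates and one particular Weibull exponent. For asymptotically Pareto margins the best exponent is $\min(m,2)$.
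\end{abstract}
\maketitle

\section{Introduction}

Joint exceedances of heavy-tailed losses are often too rare to count, so their probabilities are obtained by extrapolating an asymptotic formula. \citet{DF} derived such formulas for the Gaussian copula, and \citet{WL} for elliptical copulas with a Weibullian radius; see also \citet{H10}. The formulas hold up to a factor $1+o(1)$. Since the radial law and the margins are infinite-dimensional parameters, one might expect a good choice of them to make the error very small. This paper shows how small it can be made.

An elliptical vector has the form $Z=RAU$, where $U$ is uniform on the unit sphere of $\R^d$ and the radius $R>0$ is independent of $U$. We take $\Sigma=AA^\top$ to be a positive definite correlation matrix. The radius is unbounded and of type I, in the sense that as $u\to\infty$,
\begin{equation}\label{gumbel}
\frac{\pk{R>u+x/w(u)}}{\pk{R>u}}\to e^{-x}\quad(x\in\R),\qquad w\in\mathcal{RV}_{\gamma-1},\quad\gamma>0.
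\end{equation}
Here $\mathcal{RV}_a$ is the class of regularly varying functions of index $a$. Condition \eqref{gumbel} covers the Weibullian radii, for which
\begin{equation}\label{weibull}
\pk{R>u}\sim Cu^\beta\exp(-Lu^\gamma).
\end{equation}
Let $X$ have the copula of $Z$ and tail equivalent, regularly varying margins. For an index set $S$, the results above have the form
\begin{equation}\label{limit}
\pk{X_j>tx_j,\ j\in S}=(1+o(1))\,N(t)\prod_{j\in I}x_j^{-a_j},
\end{equation}
where $I\subset S$ is a set of dominant coordinates.

We prove that, with one exception in which the coordinates in $I$ are uncorrelated, the error in \eqref{limit} is at least a constant times $(\log t)^{-m}$. The exponent $m\in\{1/2,1,2,3\}$ is determined by $\Sigma$ and $S$, and we construct models that attain it. For two risks with correlation $\rho\ne0$, the results are as follows.
\begin{itemize}
\item The error is always at least of order $(\log t)^{-3}$. The power exponential copula with $\gamma=2/(1-\rho)$ attains this order for suitable margins.
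\item For any other $\gamma$, the error is not $o(1/\log t)$.
\item For Pareto margins the order $(\log t)^{-2}$ is attainable, but $o((\log t)^{-2})$ is not.
\end{itemize}

The closest earlier results are upper bounds. For bivariate elliptical vectors, \citet{H07b} bounded the relative error of the joint tail expansion under a second-order condition on $R$. His bound contains a term $1/(uw(u))$, which has order $1/\log t$ on our scale. \citet{AFGS} and \citet{LDT} studied rates for a different limit, in which a single coordinate is conditioned to be large. We know of no earlier lower bound for \eqref{limit} that holds across radii. The model for our question is the theorem of \citet{Hall79} that no norming constants make normal maxima converge faster than $1/\log n$. A power transformation \citep{Hall80} or a penultimate approximation \citep{Cohen} improves that rate to $1/\log^2n$. Our main lower bound allows analogues of both devices.

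The proof is a local, quantitative form of the argument behind Maxwell's theorem that a rotation invariant law with independent coordinates is Gaussian. We use integration by parts in the manner of \citet{Stein}, so $R$ needs neither a density nor a second-order condition. For smooth densities, departure from local independence is measured by the dependence function of \citet{HW}, which \citet{KN} computed for elliptical laws.

Section \ref{pre} collects known facts and defines the errors. Section \ref{main} states the results, Section \ref{ex} illustrates them and Section \ref{con} concludes. The proofs are in Section \ref{proofs}.

\section{Preliminaries}\label{pre}

\subsection{Notation}
Inequalities and powers of vectors are taken componentwise, and subscripts select subvectors and submatrices. The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the model but not on $t$. Limits are for $t\to\infty$ or $u\to\infty$. We write $\Sigma_\rho$ for a correlation matrix whose off-diagonal entries all equal $\rho$, and $\mu(\varphi)=\int\varphi\,d\mu$.

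Fix $\alpha>0$. A non-negative vector $X$ is \emph{admissible} if it has the copula of some $Z$ satisfying \eqref{gumbel}, and continuous margins $F_j$ with
\[
\overline F_j\sim c_j\overline F_1,\qquad c_j>0,\qquad \overline F_1\in\mathcal{RV}_{-\alpha}.
\]

\subsection{Elliptical tails with type I radius}
Fix $S\subset\{1,\dots,d\}$ with $|S|\ge2$. By \citet[Proposition 2.1]{H05}, there is a unique non-empty $I\subset S$ such that, with $J=S\setminus I$ and $\Omega=\Sigma_{II}^{-1}$,
\[
h:=\Omega\mathbf1>\mathbf0,\qquad e^*_J:=\Sigma_{JI}h\ge\mathbf1 .
\]
The point $(\mathbf1,e_J^*)$ is the unique minimizer of $z^\top\Sigma_{SS}^{-1}z$ on $\{z\in\R^S:z_I\ge\mathbf1\}$. The minimum is $\lambda=\mathbf1^\top h>1$, and $k:=|I|\ge2$. We label the coordinates so that $I=\{1,\dots,k\}$ and put
\[
J_0=\{j\in J:e_j^*=1\},\qquad \kappa=\lambda^{\gamma/2},\qquad a_j=\alpha\kappa h_j/\lambda .
\]

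\begin{lemma}\label{known}
Assume \eqref{gumbel}.

$(a)$ Subvectors of $Z$ are elliptical, and their radii satisfy \eqref{gumbel} with the same $w$. The common marginal distribution $G$ is continuous and strictly increasing. It also satisfies \eqref{gumbel}, and
\begin{gather}
\overline G(u)\sim c\,(uw(u))^{-(d-1)/2}\,\pk{R>u},\label{marg}\\
-\log\overline G(u)\sim-\log\pk{R>u}\sim uw(u)/\gamma.\label{logtail}
\end{gather}

$(b)$ Locally uniformly in $y\in\R^k$,
\begin{equation}\label{joint}
\pk{Z_I>u\mathbf1+\alpha y/w(u)}\sim c\,(uw(u))^{-(k-1)/2}\,\overline G(\sqrt\lambda\,u)\,e^{-a^\top y}.
\end{equation}
\end{lemma}

For (a) see \citet[Chapter 12]{Berman}; relation \eqref{logtail} follows from the von Mises representation and Karamata's theorem. Part (b) is \citet[Theorem 3.1]{H07a} combined with \eqref{marg}, both applied to $Z_I$.

\subsection{Threshold and approximation error}
Let $X$ be admissible and $H(x)=\pk{X_S>x}$. Define $u=u(t)$ by $\overline G(u)=\overline F_1(t)$, and set
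\begin{gather*}
\eps=\frac{\alpha}{uw(u)}\sim\frac1{\gamma\log t},\qquad Y=\frac{Z/u-\mathbf1}{\eps},\\
p=\pk{Z_I>u\mathbf1},\qquad \mu=\pk{Y_I\in\cdot\,}/p .
\end{gather*}
All these objects depend on $t$. By \eqref{joint},
\begin{equation}\label{T}
T(y):=\pk{Y_I>y}/p\to e^{-a^\top y}\quad\text{locally uniformly.}
\end{equation}
Define continuous thresholds $\xi_j$ by $\overline G(u(1+\eps\xi_j(x)))=\overline F_j(tx)$. With $\zeta_j=-\alpha^{-1}\log c_j$, we have
\begin{equation}\label{xi}
H(tx)=\pk{Y_j>\xi_j(x_j),\ j\in S},\qquad \xi_j(x)\to\zeta_j+\log x .
\end{equation}

\begin{definition}
The error of \eqref{limit} under the best normalization is
\[
E(t)=\inf_{N>0}\ \sup_{x\in[1,2]^S}\left|\log\frac{H(tx)}{N\prod_{j\in I}x_j^{-a_j}}\right|.
\]
The error of the best product approximation is
\[
\Delta(t)=\inf_{\psi_1,\dots,\psi_k}\ \sup_{x\in[1,2]^S}\left|\log\frac{H(tx)}{\prod_{j\in I}\psi_j(x_j)}\right|,
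\]
where the $\psi_j$ are arbitrary positive functions, chosen anew for each $t$.
\end{definition}

Clearly $\Delta\le E$. A lower bound for $\Delta$ also covers approximations with $t$-dependent exponents or with a correction factor for each coordinate in $I$.

\section{Main results}\label{main}

Define the exponent $m=m(\Sigma,S)$ by
\[
m=\begin{cases}
1/2,&J_0\ne\emptyset,\\
1,&J_0=\emptyset\text{ and $\Sigma_{II}$ is not of the form }\Sigma_\rho,\\
2,&J_0=\emptyset,\ \Sigma_{II}=\Sigma_\rho,\ \rho\ne0,\ k\ge3,\\
3,&J_0=\emptyset,\ \Sigma_{II}=\Sigma_\rho,\ \rho\ne0,\ k=2,\\
\infty,&J_0=\emptyset,\ \Sigma_{II}=\Sigma_0 .
\end{cases}
\]
When $m\in\{2,3\}$, put
\[
\gamma_*=2+\frac{k\rho}{1-\rho}.
\]
Positive definiteness gives $\gamma_*>1$. When $m=\infty$ there is no logarithmic lower bound: by Lemma \ref{inactive}, the Gaussian copula with Pareto margins then has $E(t)=O(t^{-c})$.

\begin{theorem}\label{lower}
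If $m<\infty$, every admissible $X$ satisfies
\[
\liminf_{t\to\infty}\,(\log t)^m\Delta(t)>0.
\]
\end{theorem}

The next theorem shows that the exponent is optimal.

\begin{theorem}\label{upper}
Fix $\alpha$, $\Sigma$ and $S$ with $m<\infty$.

$(a)$ There is an admissible $X$ with $E(t)=O((\log t)^{-m})$. It has a Weibullian radius with $\gamma>1$ and identical margins $\overline F_j(t)\sim ct^{-\alpha}(\log t)^q$, for some $q\in\R$. If $m\in\{2,3\}$, then uniformly on $[1,2]^S$ it satisfies
\begin{equation}\label{pure}
H(tx)=c\prod_{j\in I}(tx_j)^{-\alpha\kappa/k}\,\bigl(1+O((\log t)^{-m})\bigr).
\end{equation}
If in addition $k=d$, one can take the power exponential copula with $\gamma=\gamma_*$.

$(b)$ There is an admissible $X$ with a Weibullian radius, Pareto margins $\overline F_j(t)=t^{-\alpha}$ for $t\ge1$, and $E(t)=O((\log t)^{-\min(m,2)})$.
\end{theorem}

Fast convergence restricts both the radius and the margins.

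\begin{theorem}\label{rigid}
Let $X$ be admissible.

$(a)$ If $m\in\{2,3\}$ and $\Delta(t)=o(1/\log t)$, then $\gamma=\gamma_*$.

$(b)$ If $m=3$ and $\Delta(t)=O((\log t)^{-2-s})$ for some $s>0$, then $R$ satisfies \eqref{weibull} with
\[
\gamma=\frac2{1-\rho},\qquad\beta=2+\frac{\gamma(d-4)}2 .
\]

$(c)$ If $m=3$ and $\overline F_1(t)\sim ct^{-\alpha}$, then $\limsup_{t\to\infty}(\log t)^2E(t)>0$.
\end{theorem}

\begin{remark}
The examples in Theorem \ref{upper} satisfy the hypotheses of \citet[Theorem 3.1]{WL}. Hence, for $m<\infty$, $(\log t)^{-m}$ is the smallest possible order of the error in that theorem, even after the normalization is optimized. The lower bound also applies to their Theorem 3.2(b), on each tail set with a non-zero limit. For $d=2$, Theorem \ref{rigid}(b) says that an optimal radius is, up to scale, tail equivalent to that of the power exponential law.
\end{remark}

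\begin{remark}
In \citet[Condition 1]{LEV}, the approximation error times the square root of the expected number of joint exceedances must tend to zero. Take a sample of size $n$ from a bivariate copula satisfying \eqref{gumbel} with $\rho\ne0$. By Theorem \ref{lower}, that condition restricts the expected number to $o(\log^6n)$.
\end{remark}

\section{Example}\label{ex}

\begin{example}[Power exponential copula]
Let $Z$ have density proportional to
\[
\exp\{-(z_1^2+z_2^2-\tfrac23z_1z_2)^{3/2}\}.
\]
Then $\rho=1/3$, $\gamma=\gamma_*=3$ and $\kappa=(3/2)^{3/2}$. With the margins in \eqref{margins}, the joint tail is $c(t^2x_1x_2)^{-\alpha\kappa/2}$ with relative error $O((\log t)^{-3})$. No admissible pair with non-zero correlation has an error of smaller order.
\end{example}

\begin{example}[Equicorrelation]
Let $\Sigma=\Sigma_\rho$ with $\rho\ne0$. Then $I=S$ for every $S$, and $\gamma_*$ is strictly monotone in $|S|$. A given model can therefore have error $o(1/\log t)$ for at most one of the sizes $|S|=2,\dots,d$. For the Gaussian and Laplace copulas there is no such size, because $\gamma_*\notin\{1,2\}$.
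\end{example}

\begin{example}[All four rates]
Let $S=\{1,2,3\}$, $\rho_{12}=1/3$ and $\rho_{13}=\rho_{23}=r$, where $r^2<2/3$. The vector $\Sigma_{SS}^{-1}\mathbf1$ is a positive multiple of $(1-r,1-r,4/3-2r)$. Thus $I=S$ for $r<2/3$. Otherwise $I=\{1,2\}$ and $e_3^*=3r/2$. It follows that $m=2$ at $r=1/3$ and $m=1$ for all other $r<2/3$. At $r=2/3$ we have $m=1/2$, and $m=3$ for $r>2/3$.
\end{example}

\section{Conclusion}\label{con}

Within the admissible class, and when $m<\infty$, the best accuracy of \eqref{limit} is a power of $\log t$ fixed by the correlation matrix. Enlarging the Weibullian class to \eqref{gumbel} does not improve it. Theorem \ref{lower} holds at every large level, whereas the further obstructions in Theorem \ref{rigid}(a) and (c) are proved only along a sequence of levels. We have not determined the best constants.

\section{Proofs}\label{proofs}

We first remove the coordinates outside $I$.

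\begin{lemma}\label{inactive}
If $J_0=\emptyset$, then $H(tx)=\pk{X_I>tx_I}(1+O(t^{-c}))$ uniformly on $[1,2]^S$.
\end{lemma}

\begin{proof}
For $j\in J$, the minimum of $z^\top\Sigma_{SS}^{-1}z$ on $\{z_I\ge\mathbf1,\ z_j\le1\}$ exceeds $\lambda$. By compactness this persists when the constraints are slightly relaxed. Also $Z_S^\top\Sigma_{SS}^{-1}Z_S\le R^2$. So for large $t$, the event $\{X_I>tx_I,\ X_j\le tx_j\}$ has probability at most $\pk{R>(1+c)\sqrt\lambda u}$. By \eqref{logtail} this is $t^{-(1+c)^\gamma\alpha\kappa+o(1)}$, while $\pk{X_I>tx_I}=t^{-\alpha\kappa+o(1)}$ by \eqref{joint}.
\end{proof}

Let $D=\prod_{j\in I}D_j$, where $D_j=(\zeta_j+0.1,\zeta_j+0.6)$. Since $0.6<\log2$, \eqref{xi} gives $\overline D_j\subset\xi_j([1,2])$ for large $t$. For $y\in D$ write
\[
z=\mathbf1+\eps y,\qquad \ell_i=(\Omega z)_i,\qquad\Lambda_{ij}(z)=\log(\ell_i/\ell_j),\qquad\partial_i=\partial/\partial y_i .
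\]
The next lemma is the main step. Its second assertion bounds $\Delta$ from below in terms of $\Lambda_{ij}$, which involves neither the radius nor the margins.

\begin{lemma}\label{score}
Let $J_0=\emptyset$ and $\delta=\Delta(t)+\eps^4$. For large $t$ there are functions $r_i$ on $D_i$, converging uniformly to $a_i$, such that
\begin{gather}
\mu(\partial_i\varphi)=\mu(r_i\varphi)+O(\delta\|\varphi\|_{C^{k+1}}),\qquad\varphi\in C_c^\infty(D),\label{stein}\\
\Lambda_{ij}(\mathbf1+\eps y)=\log r_i(y_i)-\log r_j(y_j)+O(\delta)\quad\text{uniformly on }D.\label{sep}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: a nearby product measure.} By \eqref{xi} and Lemma \ref{inactive}, $\log T$ is within $O(\delta)$ of a sum of functions of one variable on $\overline D$. Let $y^0$ be the lower corner of $D$, and let $T_j(y_j)$ be the value of $T$ at $y^0$ with its $j$th coordinate replaced by $y_j$. The functions of one variable cancel in the relation
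\[
\log T(y)=\sum_j\log T_j(y_j)-(k-1)\log T(y^0)+O(\delta).
\]
Let $\nu_j$ be the measure on $(y_j^0,\infty)$ with survival function $T_j/T(y^0)^{1-1/k}$, and let $\nu=\bigotimes_j\nu_j$. By \eqref{T}, $\nu_j$ converges weakly to a positive multiple of $e^{-a_jy}\,dy$. The survival functions of $\mu$ and $\nu$ differ by $O(\delta)$ on $D$. For $\varphi\in C_c^\infty(D)$ we have $\mu(\varphi)=\int T\,\partial_1\cdots\partial_k\varphi\,dy$, and similarly for $\nu$. Hence
\begin{equation}\label{close}
\mu(\varphi)-\nu(\varphi)=O(\delta\|\varphi\|_{C^k}).
\end{equation}

\emph{Step 2: rotations.} Let $e_i$ be the unit vectors. The flow of the linear field $z\mapsto\ell_je_i-\ell_ie_j$ preserves $z^\top\Omega z$, so it preserves the law of $Z_I$. Differentiating along the flow, and using $\Omega_{ij}=\Omega_{ji}$, gives
\[
\mu\bigl(\partial_i(\ell_j\varphi)-\partial_j(\ell_i\varphi)\bigr)=0 .
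\]
By \eqref{close},
\begin{equation}\label{rot}
\nu\bigl(\partial_i(\ell_j\varphi)-\partial_j(\ell_i\varphi)\bigr)=O(\delta\|\varphi\|_{C^{k+1}}).
\end{equation}

\emph{Step 3: the functions $r_i$.} Given $i$, choose $j\ne i$ and a fixed non-zero test function $\omega\ge0$ on $\prod_{l\ne i}D_l$. With $\nu^{(i)}=\bigotimes_{l\ne i}\nu_l$, set
\[
f_i(y_i)=\int\ell_j\,\omega\,d\nu^{(i)},\qquad g_i(y_i)=\int\partial_j(\ell_i\omega)\,d\nu^{(i)} .
\]
These functions are affine. They converge to the constants $c_0h_j$ and $c_0a_jh_i$, where $c_0=\lim\nu^{(i)}(\omega)>0$. Put $r_i=g_i/f_i$. Then $r_i\to a_jh_i/h_j=a_i$, and $r_i$ and $1/f_i$ are bounded in $C^{k+1}(D_i)$. For $\chi\in C_c^\infty(D_i)$, the choice $\varphi=\omega\chi/f_i$ in \eqref{rot} yields
\[
\nu_i(\chi')=\nu_i(r_i\chi)+O(\delta\|\chi\|_{C^{k+1}}).
\]
Fubini's theorem gives \eqref{stein} with $\nu$ in place of $\mu$, and \eqref{close} transfers it to $\mu$.

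\emph{Step 4: separation of variables.} Now let $i\ne j$ be arbitrary. Inserting \eqref{stein} for $\nu$ into \eqref{rot}, we get
\[
\nu\bigl((r_i\ell_j-r_j\ell_i)\varphi\bigr)=O(\delta\|\varphi\|_{C^{k+1}}).
\]
The function $\Pi=f_if_j(r_i\ell_j-r_j\ell_i)$ is a polynomial in $y$ of degree at most three. Fix a norm on the space of such polynomials and a non-zero test function $\omega_0\ge0$ on $D$. Taking $\varphi=f_if_j\omega_0\Pi$ gives $\nu(\omega_0\Pi^2)=O(\delta\|\Pi\|)$.

On this finite-dimensional space, the quadratic form $\Pi\mapsto\nu(\omega_0\Pi^2)$ converges to a positive definite form. So $\nu(\omega_0\Pi^2)\ge c\|\Pi\|^2$ for large $t$, and $\|\Pi\|=O(\delta)$. Thus $r_i\ell_j-r_j\ell_i=O(\delta)$ uniformly on $D$. All four factors have positive limits, and \eqref{sep} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In the first three cases it suffices to show that $\delta\ge c\eps^m$.

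\emph{Case $m=1$.} Here $k\ge3$. For distinct $i,j,l$,
\[
\frac{\partial\Lambda_{ij}}{\partial z_l}(\mathbf1)=\frac{\Omega_{il}}{h_i}-\frac{\Omega_{jl}}{h_j}.
\]
Suppose all these numbers vanish. Then $\Omega_{il}/(h_ih_l)$ has the same value on any two pairs that share an index, so it equals a constant $\sigma$. From $\Omega\mathbf1=h$ we obtain
\[
\Omega=(1-\sigma\lambda)\operatorname{diag}(h)+\sigma hh^\top,
\]
where $1-\sigma\lambda\ne0$ because $\Omega$ has full rank. Multiply on the right by $\Sigma_{II}$ and use $h^\top\Sigma_{II}=\mathbf1^\top$. This shows that every off-diagonal entry of $\Sigma_{II}$ equals $-\sigma/(1-\sigma\lambda)$, contrary to $m=1$.

So one of the derivatives is non-zero. A fixed change in $y_l$ then changes the left side of \eqref{sep} by at least $c\eps$ and the right side by $O(\delta)$.

\emph{Cases $m=2,3$.} The matrix $\Omega$ has constant diagonal and constant off-diagonal entries, with $\Omega_{12}\ne0$. Moreover
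\begin{equation}\label{equi}
\ell_i-\ell_j=\frac{z_i-z_j}{1-\rho},\qquad h_i=\frac1{1+(k-1)\rho}.
\end{equation}
Fix a sub-box of $D$ on which $y_1-y_2$ is bounded away from zero. On it, $\ell_1-\ell_2$ has constant sign and exact order $\eps$. If $k\ge3$, then
\[
\frac{\partial\Lambda_{12}}{\partial z_3}=\Omega_{12}\bigl(\ell_1^{-1}-\ell_2^{-1}\bigr).
\]
A fixed change in $y_3$ in \eqref{sep} therefore gives $\delta\ge c\eps^2$. If $k=2$, then
\[
\frac{\partial^2\Lambda_{12}}{\partial z_1\partial z_2}=-\Omega_{11}\Omega_{12}\bigl(\ell_1^{-2}-\ell_2^{-2}\bigr).
\]
Take the alternating sum of \eqref{sep} over the four corners of the sub-box. The left side has modulus at least $c\eps^3$ and the right side is $O(\delta)$.

\emph{Case $m=1/2$.} Passing to a subvector, assume $S=\{1,\dots,d\}$. Take $A$ block lower triangular, with diagonal blocks $A_I$ and $A_J$. Then
\[
Z_I=R\sqrt{1-|U_J|^2}\,A_I\Theta,\qquad Z_J=\Sigma_{JI}\Omega Z_I+RA_JU_J .
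\]
Here $R$, $\Theta$ and $U_J$ are independent, $\Theta$ is uniform on the unit sphere of $\R^k$, and $U_J$ has a density bounded below near zero. Write $A_JU_J=\sqrt\eps\,W$. For a constant $K>0$, restrict to the event
\[
1+K\eps<\frac R{\sqrt\lambda u}\le1+(K+1)\eps,\qquad
\Bigl|\Theta-\frac{A_I^{-1}\mathbf1}{\sqrt\lambda}\Bigr|\le\eps,\qquad W\in[-1,1]^J .
\]
For $i\in I$ and large $t$, $|Y_i-K|$ is bounded by a constant independent of $K$. Fix $K$ so large that $Y_i>\xi_i(1)$. For $j\in J$,
\[
Y_j=(e_j^*-1)/\eps+\sqrt{\lambda/\eps}\,W_j+O(1).
\]
Choose $l\in J_0$ and require $W_j\ge1/2$ for $j\in J\setminus\{l\}$, so that $Y_j>\xi_j(1)$ for these $j$.

As a function of $W_l\in[-1,1]$, the variable $Y_l$ has Lipschitz constant $O(\eps^{-1/2})$ and runs from below $\xi_l(1)$ to above $\xi_l(2)$. It therefore lies between these thresholds on a set of length at least $c\sqrt\eps$. Consequently
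\[
H(t\mathbf1)-H(t(\mathbf1+e_l))\ge c\,\pk{R>\sqrt\lambda u}\,\eps^{k-1}\eps^{(d-k)/2}\sqrt\eps\ge c\,p\sqrt\eps,
\]
by \eqref{gumbel}, \eqref{marg} and \eqref{joint}. Also $H(t\mathbf1)=O(p)$. A product over $I$ has the same value at $\mathbf1$ and $\mathbf1+e_l$, so $\Delta(t)\ge c\sqrt\eps$.
\end{proof}

For $m\in\{2,3\}$ we shall twice use the expansion
\begin{equation}\label{power}
\Lambda_{ij}(z)=(\gamma_*-1)\log(z_i/z_j)+O(|z-\mathbf1|^m),\qquad z\to\mathbf1 .
\end{equation}
The linear terms agree by \eqref{equi}, which proves it for $m=2$. When $k=2$, $\Lambda_{12}$ is homogeneous of degree zero and antisymmetric. It is thus an odd function of $\log(z_1/z_2)$, and the quadratic term vanishes.

The next lemma supplies the radii for Theorem \ref{upper}.

\begin{lemma}\label{exist}
Let $\gamma>0$ and $b\in\R$. There is a Weibullian radius in dimension $d$ for which $Z_I$ has density $cQ^{b\gamma/2}\exp(-Q^{\gamma/2})$ wherever $Q=z^\top\Omega z$ is large.
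\end{lemma}

\begin{proof}
Put $g(s)=s^{b\gamma/2}\exp(-s^{\gamma/2})$ and choose an integer $j\ge0$ with $k+2j\ge d$. The function
\[
(-1)^jg^{(j)}(s)\sim(\gamma/2)^js^{j(\gamma/2-1)}g(s)
\]
is positive on some $[s_0,\infty)$. Use it, extended by zero, as the density generator of a spherical law on $\R^{k+2j}$. Integrating out two coordinates turns a generator $f$ into $\pi\int_s^\infty f$. Hence the $k$-dimensional margins have generator $cg$ on $[s_0,\infty)$. Take the first $d$ coordinates and multiply by $A$. The radius in $\R^{k+2j}$ is Weibullian, and by Lemma \ref{known}(a) so is the radius in $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take a radius as in Lemma \ref{exist}. If $b=0$ and $k=d$ we can use the power exponential law, and if $b=0$ and $\gamma=2$ the Gaussian law. On $\{Z_I>\mathbf0\}$, the vector $V=Z_I^\gamma$ has, for large arguments, the density
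\[
f(v)=c\,\Gamma(v)^be^{-\Gamma(v)}\prod_jv_j^{1/\gamma-1},\qquad\Gamma(v)=Q(v^{1/\gamma})^{\gamma/2}.
\]
The function $\Gamma$ is smooth and homogeneous of degree one. At $\mathbf1$ it has value $\kappa$ and gradient $\pi:=a/\alpha$.

If $m\in\{2,3\}$, choose $\gamma=\gamma_*$ and $r=m$. Otherwise choose the Gaussian law and $r=1$. We claim that
\begin{equation}\label{flat}
\Gamma(n\mathbf1+s)=\kappa n+\pi^\top s+O(|s|^{r+1}n^{-r}),\qquad s\in[0,\log^2n]^k .
\end{equation}
For $r=1$ this is Taylor's formula. Otherwise, with $z=v^{1/\gamma}$, \eqref{power} gives
\[
\frac{\partial\Gamma/\partial v_i}{\partial\Gamma/\partial v_j}=e^{\Lambda_{ij}(z)}(z_i/z_j)^{1-\gamma}=1+O(|v-\mathbf1|^m).
\]
Integrating within the hyperplane $\sum_jv_j=k$ shows that $\Gamma(v)=\kappa+O(|v-\mathbf1|^{m+1})$ there. Homogeneity then gives \eqref{flat}.

The rest of the orthant $v\ge n\mathbf1$ is negligible. Indeed, convexity gives
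\[
Q(z)\ge\lambda n^{2/\gamma}+2n^{1/\gamma}h^\top(z-n^{1/\gamma}\mathbf1).
\]
Since $h>\mathbf0$, we have $\Gamma\ge\kappa n+c\log^2n$ on that part. Its probability is therefore $O(n^{-K}e^{-\kappa n})$ for every $K$.

\emph{Part (a) for $m\in\{2,3\}$.} Take $b=0$ and define
\[
\Psi(v)=\int_v^\infty s^{1/\gamma-1}e^{-\kappa s/k}\,ds .
\]
The remainder in \eqref{flat} tends to zero uniformly, and $|s|^{m+1}$ is integrable against $e^{-\pi^\top s}$. Integration therefore yields
\[
\pk{V>v}=c\prod_j\Psi(v_j)\,\bigl(1+O(n^{-m})\bigr)
\]
uniformly for bounded $v-n\mathbf1\ge\mathbf0$. Set
\begin{equation}\label{margins}
X_j=\Psi(Z_j^\gamma)^{-k/(\alpha\kappa)}\quad\text{for }Z_j\ge1,
\end{equation}
and extend this to a positive, continuous, strictly increasing function of $Z_j$. Level $t$ corresponds to $n\sim\alpha\log t$, and levels in $[t,2t]$ to $n+O(1)$. Lemma \ref{inactive} now gives \eqref{pure}. Finally, $\Psi(v)\sim cv^{1/\gamma-1}e^{-\kappa v/k}$, and $\overline G(v^{1/\gamma})$ is asymptotic to a constant times a power of $v$ times $e^{-v}$. Hence $\overline F_j(t)\sim ct^{-\alpha}(\log t)^q$ for some $q$.

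\emph{Part (b) for $m\ge1$.} Integrating out $k-1$ coordinates in polar form shows that, for large $v$, the density of $\max(Z_1,0)^\gamma$ is
\[
c\,v^{1/\gamma-1}e^{-v}\int_0^\infty\bigl((v+s)^{2/\gamma}-v^{2/\gamma}\bigr)^{(k-3)/2}(v+s)^{b+2/\gamma-1}e^{-s}\,ds .
\]
By Watson's lemma this equals $cv^Be^{-v}(1+c'/v+O(v^{-2}))$, where $c'\in\R$ and
\[
B=b+k/\gamma-(k+1)/2 .
\]
The hazard rate is therefore $1-B/v+O(v^{-2})$. With Pareto margins, let the levels $t$ and $tx_j$ correspond to $n$ and $n+s_j$. Then
\begin{equation}\label{par}
\alpha\log x_j=(1-B/n)s_j+O(n^{-2}).
\end{equation}
Expand the power factors of $f$ to first order, use \eqref{flat} and integrate as before. For bounded $s\ge\mathbf0$ we get
\[
\log\pk{V>n\mathbf1+s}=C_n-\sum_j\Bigl(\pi_j-\frac{b\pi_j/\kappa+1/\gamma-1}{n}\Bigr)s_j+O(n^{-\min(r,2)}),
\]
where $C_n$ does not depend on $s$. By \eqref{par}, the error for the subvector $X_I$ is $O(1/n)$ in all cases.

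For $m\in\{2,3\}$ we have $\pi_j=\kappa/k$. The terms of order $1/n$ then cancel if $b+k/\gamma-k=\kappa B$, that is, if
\[
B=-\frac{k-1}{2(\kappa-1)}.
\]
Choose $b$ accordingly and apply Lemma \ref{inactive}. This proves (b) for $m\ge1$, and also (a) for $m=1$.

\emph{Both parts for $m=1/2$.} Use Pareto margins and a Gaussian $Z$ with unit variances, so that $w(u)=u$. Write $Z_J=\Sigma_{JI}\Omega Z_I+W$, with $W$ a non-degenerate Gaussian vector independent of $Z_I$. Given $Y_I=y$, the coordinates in $J$ exceed their thresholds with probability
\begin{multline*}
\pk{W_j>u(1-e_j^*)+\tfrac\alpha u(\xi_j(x_j)-(\Sigma_{JI}\Omega y)_j),\ j\in J}\\
=\pk{W_{J_0}>\mathbf0}+O((1+|y|)/u).
\end{multline*}
By convexity of $Q$ and \eqref{joint}, the density of $\mu$ is $O(e^{-a^\top y})$. Hence $H(tx)=(c+O(1/u))\pk{X_I>tx_I}$. The last factor has error $O(1/\log t)$, as shown above, and $u^2\sim2\alpha\log t$.
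\end{proof}

To prove the last theorem we compare Lemma \ref{score} at neighbouring levels.

\begin{proof}[Proof of Theorem \ref{rigid}]
Put $\eta=\Delta(t)+\eps^m$. By \eqref{sep} and \eqref{power}, the numbers $r_i(y_i)z_i^{1-\gamma_*}$ and $r_j(y_j)z_j^{1-\gamma_*}$ differ by $O(\eta)$ for all $y_i,y_j$ and $i\ne j$. They are therefore all within $O(\eta)$ of one number $\tau(t)$, and $\tau(t)\to\alpha\kappa/k$.

Let $\varphi\ge0$ range over test functions on $D$ that are bounded in $C^{k+1}$ and have $\mu(\varphi)$ bounded below. Write $\Phi(Z_I)=\varphi(Y_I)$. Then \eqref{stein} becomes
\begin{equation}\label{theta}
\frac{\mathbb E\,[\partial\Phi(Z_I)/\partial Z_i]}{\mathbb E\,[Z_i^{\gamma_*-1}\Phi(Z_I)]}=\theta(t)\,(1+O(\eta)),\qquad\theta(t):=\frac{\tau(t)}{\eps u^{\gamma_*}}.
\end{equation}
The left side depends on $\Phi$ but not on $t$.

Let $t_n=e^{n/10}$, and use a subscript $n$ for values at $t_n$. By \eqref{xi}, the coordinates $Y$ at $t_n$ and $t_{n+1}$ are related by an affine map that converges to translation by $0.1$. The sides of $D$ have length $0.5$, so one function $\Phi$ can be used at both levels. Thus
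\begin{equation}\label{step}
\log\theta_{n+1}-\log\theta_n=O(\eta_n+\eta_{n+1}).
\end{equation}

\emph{Part (a).} Here $\eta_n=o(1/n)$, so $\log\theta_n=o(\log n)$. On the other hand $\log(1/\eps_n)\sim\log n$, and $\log u_n\sim\gamma^{-1}\log n$ by \eqref{logtail}. Hence
\[
\log\theta_n=(1-\gamma_*/\gamma+o(1))\log n,
\]
and $\gamma=\gamma_*$.

\emph{Part (b).} Let $m=3$, and at first assume only $\Delta(t)=o((\log t)^{-2})$. By (a), $\gamma=\gamma_*$. By \eqref{step}, $\theta_n=\theta_\infty+o(1/n)$ with $0<\theta_\infty<\infty$. So $\eps_nu_n^\gamma$ has a positive limit. Since $u_{n+1}/u_n\to1$ and $w$ is regularly varying, $w(u)\sim cu^{\gamma-1}$.

Rescaling $R$ does not change the copula, so we may assume $w(u)\sim\alpha\gamma u^{\gamma-1}$. Then
\[
\theta_\infty=\gamma\alpha\kappa/2,\qquad u_{n+1}^\gamma-u_n^\gamma\to0.1,
\]
and $Z_j^\gamma-u^\gamma=Y_j+o(1)$ for bounded $Y_j$. Choose non-zero test functions $\chi_j\ge0$ on $(\zeta_j+0.2,\zeta_j+0.4)$, and set
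\[
M(v)=\mathbb E\Bigl[\,\prod_{j=1}^2\gamma Z_j^{\gamma-1}\chi_j(Z_j^\gamma-v);\ Z_I>\mathbf0\Bigr].
\]
Differentiation gives $M'(v)=-\sum_i\mathbb E[\partial\Phi_i/\partial Z_i]$, where for $\{i,j\}=\{1,2\}$ and on the positive quadrant,
\[
\Phi_i=\chi_i(Z_i^\gamma-v)\,\gamma Z_j^{\gamma-1}\chi_j(Z_j^\gamma-v).
\]
For $v\in[u_n^\gamma,u_{n+1}^\gamma]$, the functions $\Phi_i/u_n^{\gamma-1}$ satisfy the conditions for \eqref{theta} at level $t_n$, uniformly in $v$. Therefore
\begin{equation}\label{ode}
(\log M)'(v)=-\frac{2\theta_n}\gamma(1+O(\eta_n))=-\alpha\kappa+o(1/v).
\end{equation}
By \eqref{joint},
\[
M(u^\gamma)\sim c\,u^{2\gamma-2}\,\pk{Z_I>u\mathbf1}\sim c\,u^{3\gamma/2-2}\,\overline G(\sqrt\lambda u).
\]
Integrating \eqref{ode}, we obtain
\begin{equation}\label{G}
\overline G(u)=u^{\beta'+o(1)}e^{-\alpha u^\gamma},\qquad\beta'=2-3\gamma/2 .
\end{equation}

Now assume the hypothesis of (b), with $s\le1$ without loss of generality. Then $\theta_n=\theta_\infty+O(n^{-1-s})$, and the remainder in \eqref{ode} is $O(v^{-1-s})$, which is integrable. Hence $\overline G(u)\sim cu^{\beta'}e^{-\alpha u^\gamma}$. By \eqref{marg}, $R$ is Weibullian with $\beta=\beta'+\gamma(d-1)/2$, as claimed.

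\emph{Part (c).} Suppose that $E(t)=o((\log t)^{-2})$. Then $\gamma=2/(1-\rho)$ and \eqref{G} holds. The numbers
\[
\bigl|\log H(t_{n+1}\mathbf1)-\log H(t_n\mathbf1)+\alpha\kappa/10\bigr|\le2E(t_n)
\]
are summable. With the assumption on $F_1$, this gives
\[
H(t_n\mathbf1)\asymp t_n^{-\alpha\kappa}\asymp\overline G(u_n)^\kappa .
\]
By Lemma \ref{inactive} and \eqref{joint}, also $H(t_n\mathbf1)\asymp u_n^{-\gamma/2}\,\overline G(\sqrt\lambda u_n)$. Comparing powers of $u_n$ by means of \eqref{G} yields $\beta'-\gamma/2=\kappa\beta'$.

Since $\lambda=2/(1+\rho)$, we have $\gamma=\lambda/(\lambda-1)$, and the last equation becomes $1/\kappa=1-\lambda/4$. So $1<\lambda<4$ and
\[
\frac{\lambda\log\lambda}{2(\lambda-1)}+\log\Bigl(1-\frac\lambda4\Bigr)=0 .
\]
The left side vanishes at $\lambda=2$. On $(1,4)$ its derivative is
\[
\frac{\lambda-1-\log\lambda}{2(\lambda-1)^2}-\frac1{4-\lambda}<\frac14-\frac13<0 .
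\]
Thus $\lambda=2$ and $\rho=0$, which contradicts $m=3$.
\end{proof}

\end{document}
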